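# On the supremum of partial sums of dependent random variables: the role of $L_1$-dense classes under hypercontractivity conditions

Claude

*Autonomous unpublished manuscript*

**Summary.** *We study the supremum, over a class of bounded functions, of the centred partial sums of a stationary sequence. Independence is replaced by a Hölder inequality for products and a hypercontractive inequality between one observation and all distant ones. These assumptions do not imply absolute regularity. We decide which bounds $(2/\varepsilon)^{L(\varepsilon)}$, with monotone $L$, on the uniform covering numbers yield an estimate. If $L$ is bounded, so that the class is $L_1$-dense, then Major's Bennett-type estimate for i.i.d. variables remains valid, up to an additive term that does not depend on the sample size. If $L$ is unbounded, however slowly it grows, then no rate can be given even in the law of large numbers. For hypercontractive Markov chains we also prove the estimate for $L_1$-dense classes, and we show that the Koltchinskii–Pollard entropy condition gives no rate. The exact borderline for Markov chains remains open.*

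## 1. Introduction

Major [12] proved that the supremum of partial sums of i.i.d. random variables over an $L_1$-dense class has almost the same tail as a single sum. For independent variables, much larger classes also have a supremum of order $\sqrt n$. The main result of this paper is that this changes under hypercontractive dependence: the estimate survives for $L_1$-dense classes, but no faster growth of the covering numbers can be allowed. We begin with the definitions.

**Definition of covering numbers.** *Let $\mathcal F$ be a class of measurable functions. We denote by $N(\mathcal F,\varepsilon)$ the smallest integer $m$ such that, for every probability measure $\nu$, some $m$ or fewer members of $\mathcal F$ approximate all members with $L_1(\nu)$-error less than $\varepsilon$. The class is $L_1$-dense with parameter $D\ge1$ and exponent $L\ge1$ if $N(\mathcal F,\varepsilon)\le D\varepsilon^{-L}$ for $0<\varepsilon\le1$.*

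**Definition of hypercontractive pairs.** *Let $0<\theta\le\frac12$, $p=\frac1{1-\theta}$ and $q=\frac1\theta$. A pair $(X,Z)$ of random elements is $\theta$-hypercontractive if*
$$EF(X)G(Z)\le\|F(X)\|_p\,\|G(Z)\|_p\qquad\text{for all }F,G\ge0 .$$

An equivalent form is $\|E(F(X)\mid Z)\|_q\le\|F(X)\|_p$. Every pair has this property for $\theta=\frac12$, and an independent pair has it for all $\theta$.

Let $\xi_i$, $i\in\mathbb Z$, be a stationary sequence with marginal distribution $\mu$. Write $\mu f=\int f\,d\mu$ and
$$S_n(f)=\sum_{i=1}^n\bigl(f(\xi_i)-\mu f\bigr).$$
We work with the following conditions.

**(A)** There is an integer $\tau\ge1$ such that $E\prod_{i=1}^n g_i(\xi_{i\tau})\le\prod_{i=1}^n\|g_i\|_{L_4(\mu)}$ for all $n$ and all $g_i\ge0$.

**(B)** For every $\theta$ there is an integer $\ell(\theta)\ge1$ such that $\xi_0$ and $(\xi_i\colon|i|\ge\ell(\theta))$ form a $\theta$-hypercontractive pair.

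**(B′)** For every $\theta$ there is an integer $\ell'(\theta)\ge1$ such that $(\xi_i\colon i\le0)$ and $(\xi_i\colon i\ge\ell'(\theta))$ form a $\theta$-hypercontractive pair.

Unless stated otherwise, $C$ denotes a universal constant whose value may change from line to line.

**Theorem 1.** *Let the sequence satisfy (A) and one of (B) and (B′). Let $\mathcal F$ be a countable $L_1$-dense class with parameter $D$ and exponent $L$. Assume that $|f|\le1$, $\mu f=0$ and $\mu f^2\le\sigma^2$ for all $f\in\mathcal F$, where $0<\sigma\le1$. For $t\ge1$ put*
$$d=L+\log D,\qquad K=t+\log D+L\log\frac e\sigma .$$
*Then, for all $n\ge\tau$,*
$$P\left(\sup_{f\in\mathcal F}|S_n(f)|>C\Big[\sigma\sqrt{n\tau K}+\frac{\tau K}{\log\bigl(e+\frac{\tau K}{n\sigma^2}\bigr)}+\Gamma\Big]\right)\le e^{-t}. \tag{1.1}$$
*Here, with $c_0=1/4000$,*

*(a) $\Gamma=\tau d\log(2d)+d\,\ell(c_0/d)$ under condition (B);*

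*(b) $\Gamma=\bigl(\tau+\ell'(c_0/d^2)\bigr)\,d^3\log^2(2d)$ under condition (B′).*

The first two terms in (1.1) are the bound that Bennett's inequality gives for a single sum at probability level $e^{-K}$. Like the estimate in [12], formula (1.1) covers the Gaussian range, the Poissonian range and the range of very small variances.

Our main result is the following converse of case (a).

**Theorem 2.** *Let $L(\varepsilon)\ge1$, $0<\varepsilon\le1$, be any function such that $L(\varepsilon)\to\infty$ as $\varepsilon\to0$. Let $\theta_\ell\in(0,\frac12]$ be arbitrary numbers, and let $r_n\to0$ be positive. There are a stationary sequence and a countable class $\mathcal F$ of $[0,1]$-valued functions with the following properties.*

*(i) Condition (A) holds with $\tau=1$. For every $\ell\ge1$ the pair $\bigl(\xi_0,(\xi_i\colon|i|\ge\ell)\bigr)$ is $\theta_\ell$-hypercontractive.*

*(ii) $N(\mathcal F,\varepsilon)\le(2/\varepsilon)^{L(\varepsilon)}$ for all $0<\varepsilon\le1$.*

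*(iii) For infinitely many $n$ we have $\sup_{f\in\mathcal F}S_n(f)\ge nr_n$ with probability one.*

The two theorems give a dichotomy.

**Corollary.** *Let $L(\varepsilon)\ge1$ be nonincreasing on $(0,1]$. Consider all stationary sequences satisfying (A) and (B), and all countable classes with $|f|\le1$ and $N(\mathcal F,\varepsilon)\le(2/\varepsilon)^{L(\varepsilon)}$. The following are equivalent.*

1. *The function $L$ is bounded.*
2. *For each such sequence and class, $E\sup_f|S_n(f)|=O(\sqrt n)$.*
3. *There are numbers $r_n\to0$ such that, for each such sequence and class, $E\sup_f|S_n(f)|=O(nr_n)$.*

To get 2 from 1, apply Theorem 1 with $\sigma=1$ to the functions $(f-\mu f)/2$. They satisfy the same covering bound, as one sees by using the measures $(\nu+\mu)/2$. Clearly 2 implies 3. Theorem 2, applied with $\theta_\ell\to0$ and with $\sqrt{r_n}$ in place of $r_n$, shows that 3 implies 1.

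Hypercontractive Markov chains satisfy (A) and (B′), so case (b) of Theorem 1 applies to them. For these chains we prove a weaker converse.

**Theorem 3.** *For every positive sequence $r_n\to0$ there are a stationary reversible Markov chain whose transition operator satisfies $\|\mathsf P\|_{L_2\to L_4}\le1$, and a countable class $\mathcal F$ of $[0,1]$-valued functions, with the following properties. The $L_2(\nu)$ covering numbers of $\mathcal F$ are at most $\exp\bigl(\frac C\varepsilon\log\frac2\varepsilon\bigr)$ for all $\nu$, and*
$$P\Big(\sup_{f\in\mathcal F}S_n(f)\ge nr_n\Big)\ge\frac12\qquad\text{for infinitely many }n.$$

This class has a finite uniform entropy integral. Hence the uniform central limit theorem of Koltchinskii and Pollard (see [16]) is false for hypercontractive Markov chains.

Section 2 discusses the conditions and contains the proofs of Theorems 2 and 3. Theorem 1 is proved in Section 3, and Section 4 contains some comments. We first compare the results with earlier work.

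For absolutely regular sequences, one can couple distant blocks with independent ones. This leads to the uniform central limit theorems of Arcones and Yu [4] for Vapnik–Červonenkis (VC) classes, and of Rio [18] under uniform entropy conditions. In that theory nothing special happens when the covering numbers cease to be polynomial. Results under strong mixing, such as [3], use bracketing numbers instead. Adams and Nobel [1] proved the uniform law of large numbers for VC classes under ergodicity alone, without a rate.

The closest work to Theorem 1 that we know, besides [12] and [13], is that of Chen, Liang and Wang [7]. Answering a question from [9], they prove sharp local estimates for VC classes under Dobrushin's condition. They too treat very small sets by removing one observation at a time. Their condition concerns total variation distance, whereas ours allow the joint law of any two observations to be singular with respect to $\mu\times\mu$. Conditions (A) and (B′) are modelled on the hypermixing conditions of Chiyonobu and Kusuoka [8].

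## 2. Discussion of the conditions. Proof of Theorems 2 and 3

Let us first see when the conditions hold. Take a stationary Markov chain with $\|\mathsf P^\tau\|_{L_2\to L_4}\le1$. By Gross's theorem [11], this includes symmetric semigroups with a logarithmic Sobolev inequality, observed at equally spaced times.

Put $h_n=g_n$ and $h_i=g_i\,\mathsf P^\tau h_{i+1}$. Then $\|h_i\|_2\le\|g_i\|_4\|h_{i+1}\|_2$, which gives (A). By interpolation, $\mathsf P^\tau$ is a contraction from $L_a$ to $L_{2a}$ for $a\ge2$. For $a\le2$ it is a contraction from $L_a$ to $L_b$, where $1-\frac1b=\frac32(1-\frac1a)$. Iteration and the Markov property give (B′) with $\ell'(\theta)\le C\tau\log\frac1\theta$. Thus (1.1) holds with $\Gamma=\tau d^3\log^3(2d)$, whatever the state space is.

A concrete example is the Ornstein–Uhlenbeck chain on $\mathbb R^{\mathbb N}$, with independent coordinates and one-step correlation $0<\rho<1$. It satisfies (B) as well. Indeed, $\xi_0$ depends on $(\xi_i\colon|i|\ge\ell)$ only through $\xi_{-\ell}+\xi_\ell$, the coordinatewise correlation is at most $\sqrt2\rho^\ell$, and Nelson's inequality [15] applies. By the law of large numbers, the law of $(\xi_0,\xi_\ell)$ is singular with respect to $\mu\times\mu$ for every $\ell$.

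In the counterexamples we estimate covering numbers by means of shattering. Points $x^1,\dots,x^m$ are *$\gamma$-shattered* by $\mathcal F$ if there are numbers $h_l$ with the following property. For every $I\subset\{1,\dots,m\}$ some $f\in\mathcal F$ is *high*, $f(x^l)\ge h_l+\gamma$, for $l\in I$, and *low*, $f(x^l)\le h_l$, for $l\notin I$. Let $\operatorname{vc}(\mathcal F,\gamma)$ be the largest such $m$.

Mendelson and Vershynin [14, Theorem 1] proved that there are universal constants $K_1,c_1>0$ such that, for functions bounded by 1 and $0<\varepsilon<1$,
$$N(\mathcal F,\varepsilon)\le(2/\varepsilon)^{K_1\operatorname{vc}(\mathcal F,c_1\varepsilon)} . \tag{2.1}$$
The same bound holds for the $L_2(\nu)$ covering numbers.

Suppose that the functions $Rf$ are integer valued. Then a $\gamma$-shattered set has integer *thresholds* $j_l=\lfloor Rh_l\rfloor+\lceil\gamma R\rceil$ such that
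$$Rf(x^l)\ge j_l\ \text{ if $f$ is high at $x^l$},\qquad Rf(x^l)\le j_l-\lceil\gamma R\rceil\ \text{ if $f$ is low at $x^l$}. \tag{2.2}$$

Theorem 2 rests on the next proposition. It is essential that $d_\theta$ does not depend on $R$.

**Proposition 2.1.** *For every $\theta$ there is a number $d_\theta$ with the following property. For every integer $R\ge1$ there are a $\theta$-hypercontractive pair $(X,Z)$ with finitely many values, and a class $\mathcal F=\{f_z\}$ of $[0,1]$-valued functions indexed by the values of $Z$, such that*

*(i) $f_Z(X)=1$, while $Ef_z(X)\le\frac14$ for every fixed $z$;*

*(ii) $\operatorname{vc}(\mathcal F,\gamma)\le2$ for $\gamma>1/R$, and $\operatorname{vc}(\mathcal F,\gamma)\le d_\theta$ for all $\gamma>0$.*

We need three lemmas.

**Lemma 2.2.** *Let $(X,Z)$ be $\theta$-hypercontractive. Suppose that, given $X=x$ and $Z=z$, the pair $(X',Z')$ is $\theta$-hypercontractive, the law of $X'$ depends only on $x$, and the law of $Z'$ depends only on $z$. Then $((X,X'),(Z,Z'))$ is $\theta$-hypercontractive.*

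*Proof.* Apply the conditional inequality first. Then apply the inequality for $(X,Z)$ to the functions $x\mapsto\|F(x,\cdot)\|_p$ and $z\mapsto\|G(z,\cdot)\|_p$. ∎

In particular, a product of independent $\theta$-hypercontractive pairs is $\theta$-hypercontractive.

**Lemma 2.3.** *Let $A$ be a finite set. Let $Y$ be uniform on $A^M$, and let $I$ be an independent uniform index in $\{1,\dots,M\}$. If $M\ge M_0(|A|,\theta)$, then $(Y,(I,Y_I))$ is $\theta$-hypercontractive.*

*Proof.* Let $F=F(Y)\ge0$ with $EF=1$, and put $F_i=E(F\mid Y_i)$. Then $F_i\le|A|$. Choose $M_0$ such that
$$x^q-1-q(x-1)\le M_0\,(x\log x-x+1)\qquad\text{for }0\le x\le|A|.$$
Subadditivity of entropy and Jensen's inequality give
$$\sum_iEF_i\log F_i\le EF\log F\le q\log\|F\|_p .$$
Hence
$$\|E(F\mid I,Y_I)\|_q^q=\frac1M\sum_iEF_i^q\le1+\frac{M_0}M\,q\log\|F\|_p\le\|F\|_p^q .\qquad∎$$

Fix an integer $M_1\ge M_0(2,\theta)$. We shall use arrays of independent fair bits with $M_1$ columns.

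- A *cross view* of an array consists of one independently and uniformly chosen cell from each row, with its position and its bit. By the two lemmas it forms a $\theta$-hypercontractive pair with the array, whatever the number of rows.
- A *row view* consists of one uniformly chosen row, with its index. It forms a $\theta$-hypercontractive pair with the array if the number of rows is a fixed integer $M_2\ge M_0(2^{M_1},\theta)$.

Every row view has a cell in common with every cross view.

**Lemma 2.4.** *For every $\theta$ there is an integer $k$ with the following property. For any finite sets $\Sigma$ and $U$ there are a biregular bipartite graph on finite sets $V$ and $W$, of density at most $\frac14$, and permutations $\pi_{s,u}$ of $V$, $s\in\Sigma$, $u\in U$, such that*

*(i) the endpoints of a uniformly chosen edge form a $\theta$-hypercontractive pair;*

*(ii) the graph contains no complete bipartite graph with $k$ vertices on each side;*

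*(iii) if $(u,v)\ne(u',v')$, then $\pi_{s,u}v$ and $\pi_{s,u'}v'$ have a common neighbour for fewer than $k$ elements $s\in\Sigma$.*

*Proof.* Let $W_0$ be the set of arrays with $M_1$ columns and $T$ rows, where $T$ is large. Let $V_0$ be the set of cross views, and join each view to the arrays that agree with it. Put $Q=|W_0|=2^{M_1T}\ge|V_0|$. Two independent uniform elements of $V_0$ have a common neighbour with probability
$$\Big(1-\frac1{2M_1}\Big)^T=Q^{-c},\qquad\text{where }c=c(\theta)>0 .$$
Put $m=4+\lceil4/\theta\rceil$ and $N=Q^m$. Choose $k\ge2m+5$ with $ck>2m+4$. This number depends only on $\theta$.

Let $V=V_0\times\{1,\dots,N\}\times\mathbb Z_Q$ and $W=W_0\times\{1,\dots,N\}\times\mathbb Z_Q$. Join $(v_0,a,\alpha)$ to $(w_0,b,\beta)$ if $v_0w_0$ is an edge and
$$\alpha+\beta=G(v_0,a,w_0,b),$$
where the values of $G$ are independent and uniform on $\mathbb Z_Q$. This graph is biregular, and its density is at most $1/Q$.

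*Property (ii).* Two distinct vertices on the same side with a common neighbour cannot agree in both of their first two coordinates. So a complete bipartite subgraph as in (ii) prescribes $G$ at $k^2$ different arguments. The expected number of such subgraphs is at most $Q^{2k(m+2)-k^2}\le\frac14$.

*Property (i).* Condition on the edge $v_0w_0$. Then $(a,\alpha)$ and $(b,\beta)$ are both uniform. Let $\mathsf T$ be the conditional expectation operator between them, and let $\Pi$ be the expectation. Fourier expansion on $\mathbb Z_Q$ gives
$$\|\mathsf T-\Pi\|_{2\to2}=\frac1N\max_{\chi\ne1}\|A_\chi\|,\qquad A_\chi=\bigl(\chi(G(v_0,a,w_0,b))\bigr)_{a,b},$$
where $\chi$ runs over the nontrivial characters. The entries of $A_\chi$ are independent, centred and of modulus one, so $E\operatorname{tr}(A_\chi A_\chi^*)^2\le2N^3$. We sum this over the at most $Q^3$ triples $(v_0,w_0,\chi)$. With probability at least $\frac34$, all edges $v_0w_0$ satisfy
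$$\|\mathsf T-\Pi\|_{2\to2}\le(8Q^3/N)^{1/4}\le Q^{-1/\theta}.$$
Fix a function $G$ for which this and (ii) hold.

Since $\|\mathsf T-\Pi\|_{1\to\infty}\le Q$, the Riesz–Thorin theorem gives, for large $Q$,
$$\|\mathsf T-\Pi\|_{p\to q}\le Q^{1-2\theta}Q^{-2}\le p-1 .$$
We now use the inequality
$$\|F\|_a^2\ge(\Pi F)^2+(a-1)\|F-\Pi F\|_a^2,\qquad 1<a\le2,$$
which is reversed for $a\ge2$; see [17]. As $(p-1)(q-1)=1$, we obtain
$$\|\mathsf TF\|_q^2\le(\Pi F)^2+(q-1)(p-1)^2\|F-\Pi F\|_p^2\le\|F\|_p^2 .$$
Lemma 2.2 now yields (i).

*Property (iii).* Choose the permutations independently and uniformly. For fixed $(u,v)\ne(u',v')$, the pair $(\pi_{s,u}v,\pi_{s,u'}v')$ is uniform among all pairs or among all pairs of distinct vertices. So it has a common neighbour with probability at most $2Q^{-c}$, independently for different $s$. The probability that (iii) fails is at most
$$(|U|Q^{m+2})^2\,(2|\Sigma|Q^{-c})^k,$$
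which tends to zero as $T\to\infty$. ∎

*Proof of Proposition 2.1.* We construct pairs $(X_j,Z_j)$, $0\le j\le R$, each extending the previous one. The variables $X_0$ and $Z_0$ are constant. Given $(X_{j-1},Z_{j-1})$, encode the possible values $z$ of $Z_{j-1}$ by distinct bit strings $(z(i))_i$ of a common length, and make two steps.

*Step 1.* For every possible value $x$ of $X_{j-1}$ and every bit position $i$, take a new independent $M_2\times M_1$ array $A_{x,i}$. Let $s$ consist of $Z_{j-1}$ and all these arrays. Let $u$ consist of $X_{j-1}$ and the following views:

- for $x=X_{j-1}$, a row view of each $A_{x,i}$;
- for $x\ne X_{j-1}$, a cross view of each $A_{x,i}$, with $Z_{j-1}(i)$ added modulo 2 to all of its bits.

*Step 2.* Apply Lemma 2.4 to the sets $\Sigma$ and $U$ of possible values of $s$ and $u$. Given $(s,u)$, choose $(v,w)$ so that $(\pi_{s,u}v,w)$ is a uniform edge. Put $X_j=(u,v)$ and $Z_j=(s,w)$.

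The law of the views does not depend on $Z_{j-1}$, and $v$ and $w$ are conditionally uniform. So Lemma 2.2 applies to both steps, and $(X,Z)=(X_R,Z_R)$ is $\theta$-hypercontractive.

For possible values $x$ of $X$ and $z$ of $Z$, let $x_j$ and $z_j$ be their initial parts at level $j$. Call $x_j$ and $z_j$ *compatible* if $P(X_j=x_j,Z_j=z_j)>0$. Compatibility at one level implies compatibility at all lower levels. Define
$$f_z(x)=\frac1R\max\{j\colon x_j\text{ and }z_j\text{ are compatible}\}.$$
Then $f_Z(X)=1$. For fixed $z$, the variable $X_1$ is compatible with $z_1$ with probability at most $\frac14$, by the density bound. This proves (i).

Step 1 has the following consequence.

$(*)$ *If $x_{j-1}\ne x'_{j-1}$, then all $z_j$ compatible with both $x_j$ and $x'_j$ have the same $z_{j-1}$.*

Indeed, $x_j$ contains a row view of $A_{x_{j-1},i}$, and $x'_j$ contains a modified cross view of the same array. The two bits in their common cell add up to $z_{j-1}(i)$.

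Let $\gamma>1/R$, and suppose that $x^1,x^2,x^3$ are $\gamma$-shattered, with thresholds $j_1\le j_2\le j_3$ as in (2.2). Put $j=j_2$. Some $f_z$ is high at $x^3$ and low at $x^2$. For this $z$, the part $z_{j-1}$ is compatible with $x^3_{j-1}$ but not with $x^2_{j-1}$. Hence $x^2_{j-1}\ne x^3_{j-1}$.

Now take $z$ high at all three points, and $z'$ high at $x^2,x^3$ and low at $x^1$. By $(*)$ we have $z_{j-1}=z'_{j-1}$. Therefore $Rf_{z'}(x^1)\ge j_1-1$. This contradicts (2.2), since $\lceil\gamma R\rceil\ge2$.

Finally let $\gamma>0$ be arbitrary, and let $x^1,\dots,x^m$, $m\ge3$, be shattered with thresholds $j_1\le\dots\le j_m$. Put $j=j_{m-1}$. Some function is high at $x^m$ and low at $x^{m-1}$, so $x^{m-1}_j\ne x^m_j$. By Lemma 2.4(iii), the values $z_j=(s,w)$ compatible with both have fewer than $k$ different components $s$.

Fix such an $s$. It decides whether $Rf_z(x^l)\ge j_l$ for all $l$ with $j_l<j$. If $j_l=j$, this inequality is either impossible or equivalent to the adjacency of $w$ to one fixed vertex. By Lemma 2.4(ii), the neighbourhoods of the vertices $w$ cannot shatter $2k$ vertices, since $k$ of these would then have $2^k$ common neighbours. Sauer's lemma therefore gives
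$$2^{m-2}\le k(m+1)^{2k}.$$
This bounds $m$ in terms of $\theta$ alone. ∎

*Proof of Theorem 2.* Choose $0<a\le1$ such that $L(\varepsilon)\ge2K_1+1$ for $\varepsilon\le a$, and put $a_k=a2^{-k}$, $k\ge1$. Choose increasing integers $n_k\ge2$ with $r_{n_k}\le a_k/4$, and put
$$\theta^{(k)}=\min(\theta_1,\dots,\theta_{n_k},1/n_k).$$
Then choose $R_k$ so large that $L(\varepsilon)\ge K_1d_{\theta^{(k)}}+1$ for $\varepsilon\le1/(c_1R_k)$. Take the pair $(X,Z)$ and the class $\mathcal F_k$ of Proposition 2.1 for $\theta^{(k)}$ and $R_k$.

Divide $\mathbb Z$ into consecutive blocks of length $n_k$, with a uniformly random shift. Attach an independent copy of $Z$ to each block. Within the block, let the variables $\xi_i^{(k)}$ be conditionally independent, each with the law of $X$ given this $Z$. The sequence $\xi^{(k)}$ is stationary.

Condition on the shift, and let $p,q$ correspond to $\theta^{(k)}$. A block has $n_k\le q$ elements, so for a product over one block
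$$E\prod_ig_i(\xi_i^{(k)})=E\prod_iE(g_i(X)\mid Z)\le\prod_i\|E(g_i(X)\mid Z)\|_q\le\prod_i\|g_i\|_p .$$
The blocks are independent, and so (A) holds with $\tau=1$.

Given the copy of $Z$ in its block, $\xi_0^{(k)}$ is independent of all other observations. Hence it forms a $\theta^{(k)}$-hypercontractive pair with them. It is also independent of the observations at distance at least $n_k$. Averaging over the shift preserves these inequalities, by Jensen's inequality, because the law of $\xi_0^{(k)}$ does not depend on the shift. Thus $\xi^{(k)}$ satisfies (i).

Take these sequences independent, and put $\xi_i=(\xi_i^{(k)})_{k\ge1}$. The inequalities in (i) pass to finite products by the argument of Lemma 2.2. They pass to the infinite product by approximation with bounded functions of finitely many components.

Let $\mathcal F=\{0\}\cup\bigcup_ka_k\mathcal F_k$, where $\mathcal F_k$ acts on the $k$-th component. The zero function approximates all classes $a_k\mathcal F_k$ with $a_k<\varepsilon$. At most $\log_2(1/\varepsilon)$ classes remain. By (2.1), Proposition 2.1(ii) and the choice of $a$ and $R_k$, each of them has covering number at most $(2/\varepsilon)^{L(\varepsilon)-1}$. This gives (ii).

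Some block of $\xi^{(k)}$ contains at least half of $\{1,\dots,n_k\}$. Taking the function $a_kf_Z$ of that block, we get
$$\sup_{f\in\mathcal F}S_{n_k}(f)\ge a_kn_k\left(\tfrac12-\tfrac14\right)\ge n_kr_{n_k}.\qquad∎$$

The example for Theorem 3 is an iterated lamplighter walk with noisy lamps.

*Proof of Theorem 3.* Fix a large $n$. A state is a sequence $\omega=(\omega_0,\dots,\omega_{n-1})$. We define its components together with its *signatures* $x_j=x_j(\omega)$, whose sets of possible values we denote by $\mathcal S_j$.

- The component $\omega_0=x_0$ is a label in $\mathcal S_0=\{1,\dots,100n^2\}$.
- For $j\ge1$, the component $\omega_j$ contains one *lamp*, a string of $w_j$ bits, for each element of $\mathcal S_{j-1}$.
- The signature $x_j$ consists of $x_{j-1}$ and all lamps of $\omega_j$ except the one indexed by $x_{j-1}$.

Let $\mu$ be the uniform distribution. Let $\Phi$ flip, for every $j\ge1$, all bits of the lamp of $\omega_j$ indexed by $x_{j-1}$. This map preserves all signatures, so it is an involution.

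Let $\mathsf N$ be the kernel that resamples the label and flips every bit independently with probability $\frac14$. Bonami's inequality [6] states that noise with correlation at most $3^{-1/2}$ is a contraction from $L_2$ to $L_4$. Hence the reversible kernel
$$\mathsf P=\tfrac12(\Phi\mathsf N+\mathsf N\Phi)$$
is such a contraction.

For $x,x'\in\mathcal S_j$, let $\Delta(x,x')\subset\mathcal S_{j-1}$ be the set of indices of those level $j$ lamps that occur in both $x$ and $x'$ and differ in more than half of their bits. Call a sequence $\pi=(y^1,\dots,y^m)$ in $\mathcal S_{n-1}$, $m\le n$, a *trail* if
$$\Delta(y^a_j,y^c_j)=\{y^b_{j-1}\colon a<b<c\}\qquad\text{for all }a<c\text{ and }j\ge1 .$$
For a trail put
$$f_\pi(\omega)=\frac1n\,\#\bigl\{j\colon x_j(\omega)\in\{y^1_j,\dots,y^m_j\}\bigr\}.$$
The levels counted here form an initial segment. In particular $\mu f_\pi\le\frac1{100}$.

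In each step of the stationary chain $\xi_i$, a fair coin decides whether $\Phi$ is applied before or after the noise. Call time $i$ *marked* if $\Phi$ is applied exactly once between the two noise steps surrounding it. The marks are independent and have probability $\frac12$.

Choose $w_1,w_2,\dots$ successively so large that the following event has probability at least $0.99$: between any two times in $\{1,\dots,n\}$, the accumulated noise changes fewer than half of the bits of every lamp. This is possible because each bit is changed with probability at most $\frac12(1-2^{-n})$.

The labels of $\xi_1,\dots,\xi_n$ are distinct with probability at least $0.99$. On these two events the signatures at the marked times form a trail. With probability at least $0.9$ there are at least $n/3$ marks. Therefore
$$P\Big(\sup_\pi S_n(f_\pi)\ge\frac n4\Big)\ge\frac12 . \tag{2.3}$$

We next show that $\operatorname{vc}(\{f_\pi\},\gamma)\le6/\gamma$ for $0<\gamma\le1$. Let $\omega^1,\dots,\omega^k$ be $\gamma$-shattered, with thresholds $t_l\in\{1,\dots,n\}$, and put $G=\lceil\gamma n\rceil$.

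Take a trail that is high at all points. Then $\omega^l$ agrees at level $t_l-1$ with some element $y^{i_l}$ of this trail. The indices $i_l$ are distinct. Indeed, if $i_a=i_b$ and $t_a\le t_b$, then every function that is high at $\omega^b$ is high at $\omega^a$. So $k\le n$, which settles the case $G=1$.

Let $G\ge2$ and $i_a<i_b<i_c$, and put $t=\min(t_a,t_b,t_c)$. A trail $\pi'$ that is high at $\omega^a$ and $\omega^c$ has elements with the signatures $y^{i_a}_{t-1}$ and $y^{i_c}_{t-1}$. If $t\ge2$, the definition of a trail shows that it also has an element with the signature $y^{i_b}_{t-2}$. In all cases $nf_{\pi'}(\omega^b)\ge t-1$.

Such a trail can be chosen low at $\omega^b$, so $t_b-t\ge G-1$. Consequently any $G-1$ consecutive integers contain at most two of the thresholds, counted with multiplicity. Hence $k\le2\lceil n/(G-1)\rceil\le6/\gamma$.

Finally, choose large increasing $n_k$ with $r_{n_k}\le2^{-k-2}$, and take the product of the corresponding independent chains. Reversibility and the contraction property pass to products. Let $\mathcal F$ consist of $0$ and, for each $k$, the functions $2^{-k}f_\pi$ of the $k$-th component. The covering bound follows from (2.1) as in the proof of Theorem 2, and (2.3) gives the lower bound. ∎

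Theorems 1(b) and 3 leave a gap that we could not close.

**Problem.** *Is there an $\alpha>0$ such that the condition $\log N(\mathcal F,\varepsilon)\le\varepsilon^{-\alpha}$ gives a common rate in the uniform law of large numbers for all stationary chains with $\|\mathsf P\|_{L_2\to L_4}\le1$?*

## 3. Proof of Theorem 1

As in [12], we approximate $\mathcal F$ by a finite net and treat the remainders, which have very small expectation, separately. The work lies in this second part. It is based on the following lemma, which says that a function of small expectation remains small when it is selected with the help of distant observations.

**Lemma 3.1.** *Let $(Y,Z)$ be $\theta$-hypercontractive. Let $\mathcal H$ be a finite class of $[0,1]$-valued functions with $Eh(Y)\le e^{-v}$ for all $h\in\mathcal H$, where $v\ge2$. Assume that, for every $w\ge v$, the class is covered by at most $e^{\Lambda w}$ balls of radius $e^{-w}$ in $L_1$ of the law of $Y$, with $[0,1]$-valued centres, where $\Lambda\ge1$. If $\theta\le\frac1{8\Lambda}$, then every $\mathcal H$-valued measurable function $h_Z$ of $Z$ satisfies*
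$$Eh_Z(Y)\le4e^{-v/2}.$$

*Proof.* Put $v_k=2^kv$ and $h^{(0)}=0$. For $k\ge1$, let $h^{(k)}$ be a centre within distance $e^{-v_k}$ of $h$.

The random function $\varphi_Z=|h_Z^{(k+1)}-h_Z^{(k)}|$ has at most $e^{3\Lambda v_k}$ possible values $\varphi$. Each of them satisfies $\|\varphi(Y)\|_p\le2e^{-(1-\theta)v_k}$. Hypercontractivity and Hölder's inequality give
$$E\varphi_Z(Y)\le2e^{-(1-\theta)v_k}\sum_\varphi P(\varphi_Z=\varphi)^{1-\theta}\le2e^{(3\Lambda\theta+\theta-1)v_k}\le2e^{-v_k/2}.$$
Sum over $k$, and use that $E|h_Z-h_Z^{(k)}|(Y)\le|\mathcal H|e^{-v_k}\to0$. ∎

**Proposition 3.2.** *Let $\eta_1,\dots,\eta_m$, $m\ge2$, have law $\mu$, and let $d\ge1$. Let $\mathcal G$ be a finite class of $[0,1]$-valued functions. Assume that, for all $\nu$ and $0<\varepsilon\le1$, it is covered by at most $(e/\varepsilon)^d$ closed $L_1(\nu)$ balls of radius $\varepsilon$ with $[0,1]$-valued centres. Assume also that $\mu g\le e^{-s}$ for all $g\in\mathcal G$, where $s\ge C_1d\log m$ and $C_1$ is a sufficiently large universal constant. Then each of the following bounds holds with probability at least $1-e^{-s/4}$.*

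*(a) If all pairs $(\eta_i,(\eta_k)_{k\ne i})$ are $\frac1{16d}$-hypercontractive, then*
$$\max_{g\in\mathcal G}\sum_ig(\eta_i)\le Cd .$$

*(b) If $E\prod_ig_i(\eta_i)\le\prod_i\|g_i\|_4$ for all $g_i\ge0$, and all pairs $((\eta_k)_{k\le i},(\eta_k)_{k>i})$ are $\frac1{1000d^2}$-hypercontractive, then*
$$\max_{g\in\mathcal G}\sum_ig(\eta_i)\le Cd^3\log^2(2d).$$

*Proof.* Put $\kappa=1/(40m^3)$ and $M=\lfloor(2em/\kappa)^d\rfloor$. The choice of $C_1$ ensures that $4mM/\kappa\le e^{s/20}$.

Given at most $m$ points, every nonempty subclass of $\mathcal G$ contains a list of $M$ *representatives* such that each member of the subclass is within $\kappa$ of one representative at all these points. To see this, use a $\kappa/(2m)$-cover for the empirical measure of the points. We always take the first such list in a fixed ordering, so that the list is a measurable function of the points.

Write $k(g,\gamma)=\#\{i\colon g(\eta_i)>\gamma\}$. Then
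$$\sum_ig(\eta_i)\le1+\int_{1/m}^1k(g,\gamma)\,d\gamma . \tag{3.1}$$

*Proof of (a).* For each $i$, take the representatives of $\mathcal G$ for the points $\eta_k$, $k\ne i$. By Lemma 3.1 with $\Lambda=2d$, each of them exceeds $\kappa$ at $\eta_i$ with probability at most $4e^{-s/2}/\kappa$. So, outside an event of probability $e^{-s/4}$, the following holds. For every $g\in\mathcal G$ and every $i$, some $g'\in\mathcal G$ is at most $\kappa$ at $\eta_i$ and is within $\kappa$ of $g$ at all other sample points.

Repeating this step we obtain, for every set $T$ of indices, a function $g_T\in\mathcal G$ with
$$|g_T(\eta_i)-g(\eta_i)1_{\{i\notin T\}}|\le m\kappa\qquad\text{for all }i .$$

Let $\gamma\ge1/m$, and let $I=\{i\colon g(\eta_i)>\gamma\}$ have $k\ge1$ elements. By the Varshamov–Gilbert bound, there are at least $e^{k/8}$ sets $T\subset I$ whose symmetric differences all have at least $k/4$ elements. In $L_1$ of the empirical measure of $(\eta_i)_{i\in I}$, the corresponding functions $g_T$ have mutual distances greater than $\gamma/4-2m\kappa\ge\gamma/8$. Hence $e^{k/8}\le(16e/\gamma)^d$, and (3.1) gives the claim.

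*Proof of (b).* Here we cannot change a function at a single point. We can only change it on one side of a given time, and we shall do so at many scales.

Put $s_j=2^js$, $\delta_j=e^{-s_j}$ and $b=\lceil60d\rceil$. Choose $J\ge1$ with $|\mathcal G|\le e^{2ds_J}$. Put $U_0=\{0\}$ and $U_J=\mathcal G$. For $0<j<J$, let $U_j$ be the set of centres of a $\delta_j$-cover in $L_1(\mu)$, with $|U_j|\le e^{2ds_j}$. For $u\in U_j$ put
$$B_j(u)=\{h\in\mathcal G\colon\mu|h-u|\le2\delta_j\}.$$

*Step 1. A good event.* We claim that, with probability at least $1-e^{-s/4}$, the following statements hold for all $j$, all $u\in U_j$ and all $1\le t\le m$.

1. There is a set $E^+(j,u,t)$ of fewer than $b$ indices with this property: for every $h\in B_j(u)$, some $h'\in B_j(u)$ satisfies $|h'-h|(\eta_i)\le\kappa$ for $i\ge t$, and $|h'-u|(\eta_i)\le\kappa$ for $i<t$, $i\notin E^+(j,u,t)$.
2. The same holds with the direction of time reversed, with a set $E^-(j,u,t)$.
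3. If $j<J$, $u'\in U_{j+1}$ and $\mu|u-u'|\le2\delta_j$, then $|u-u'|(\eta_i)>\kappa$ for fewer than $b$ indices $i$.

For distinct indices $i_1,\dots,i_b$ and $[0,1]$-valued functions with $\mu\varphi_l\le2\delta_j$, we have
$$E\prod_{l=1}^b\varphi_l(\eta_{i_l})\le(2\delta_j)^{b/4}\le e^{-bs_j/5}. \tag{3.2}$$
So statement 3 fails at level $j$ with probability at most $e^{6ds_j}(m/\kappa)^be^{-bs_j/5}\le e^{-s_j}$.

For statement 1, let $h_1,\dots,h_M$ be the representatives of $B_j(u)$ for the points $Z=(\eta_i)_{i\ge t}$. Let $E^+(j,u,t)$ consist of the indices $i<t$ such that $|h_a-u|(\eta_i)>\kappa$ for some $a$.

Fix $i_1<\dots<i_b<t$ and labels $a_1,\dots,a_b$. We apply Lemma 3.1 to $Y=(\eta_{i_1},\dots,\eta_{i_b})$ and to the class of products $\prod_l|f_l-u|(y_l)$ with $f_l\in B_j(u)$. By (3.2) we may take $v=bs_j/5$. Approximating each factor within $e^{-w}/b$ gives a cover with at most $(be^{w+1})^{bd}\le e^{2bdw}$ balls. So we may take $\Lambda=2bd$, and then $8\Lambda\le1000d^2$. Consequently
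$$P\bigl(|h_{a_l}-u|(\eta_{i_l})>\kappa\text{ for all }l\bigr)\le4\kappa^{-b}e^{-bs_j/10}.$$
Summing over the indices, the labels, $u$ and $t$, we see that statement 1 fails at level $j$ with probability at most
$$4me^{2ds_j}(mM/\kappa)^be^{-bs_j/10}\le4me^{-s_j}.$$
The same bound holds for statement 2. Summation over $j$ proves the claim.

From now on we work on this event, and the argument is deterministic.

*Step 2. Two ranks.* Fix $g\in\mathcal G$ and $\gamma\ge1/m$, and let $I=\{i\colon g(\eta_i)>\gamma\}$ have $k\ge1$ elements. Put
$$\beta=\frac\gamma{20k},\qquad r=\Big\lfloor d\log_2\frac{2ek}\beta\Big\rfloor .$$
We shall prove that
$$k\le7b(r+1)^2 . \tag{3.3}$$
We may assume that $r+1\le k$. Then $2(r+1)\kappa\le\beta$.

Choose $g_j\in U_j$ with $\mu|g-g_j|\le\delta_j$, where $g_0=0$ and $g_J=g$. Since $3\delta_{j+1}\le\delta_j$, the sets $B_j=B_j(g_j)$ decrease with $j$.

For $t\in I$, let $R^+(j,t)$ be the largest $a\le r+1$ such that $B_j$ contains $2^a$ functions, any two of which differ by more than $2\beta-2a\kappa$ at some $\eta_i$ with $i\in I$, $i\ge t$. Define $R^-(j,t)$ in the same way with $i\le t$. Both ranks are nonincreasing in $j$.

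Both ranks are also at most $r$. Indeed, by the covering bound, a family whose members pairwise differ by more than $\beta$ at one of $k$ given points has at most $(2ek/\beta)^d<2^{r+1}$ members.

The ranks have the following property, and its mirror image holds for $R^-$.

$(**)$ *Let $j'\le j$ and $i,t\in I$, $i<t$. Assume that $i$ belongs neither to $E^+(j,g_j,t)$ nor to $E^+(j',g_{j'},t)$. If $|g_j-g_{j'}|(\eta_i)>2\beta$, then $R^+(j',i)>R^+(j,t)$.*

To see this, take a family in $B_j\subset B_{j'}$ that attains $a=R^+(j,t)$. Apply statement 1 to its members, once at level $j$ and once at level $j'$. This gives two families in $B_{j'}$, each separated by more than $2\beta-2(a+1)\kappa$. At $\eta_i$, the members of the first are within $\kappa$ of $g_j$, and those of the second are within $\kappa$ of $g_{j'}$. Their union proves $(**)$.

*Step 3. Counting.* For $a,a'\ge0$, let $c(a,a')$ be the largest $j$ such that
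$$R^+(j,t)\ge a\quad\text{and}\quad R^-(j,t)\ge a'\qquad\text{for some }t\in I,$$
and let $t(a,a')$ be such an index $t$. Put $c(a,a')=-1$ if there is no such $j$. The function $c$ is nonincreasing in both variables, $c(0,0)=J$, and $c(a,a')=-1$ if $\max(a,a')>r$.

For each pair $(a,a')$ with $c=c(a,a')\ge0$, declare the following indices *exceptional*:

- the index $t=t(a,a')$;
- the members of $E^\pm(j,g_j,t)$, for those of the three levels $j=c$, $j=c(a+1,a')+1$ and $j=c(a,a'+1)+1$ that do not exceed $c$;
- if $c<J$, the indices $i$ with $|g_{c+1}-g_c|(\eta_i)>\kappa$.

There are at most $7b(r+1)^2$ exceptional indices. To prove (3.3), we suppose that some $i\in I$ is not exceptional and derive a contradiction.

Let $\rho_a=\max\{j\colon R^+(j,i)\ge a\}$ and $\lambda_{a'}=\max\{j\colon R^-(j,i)\ge a'\}$, with $\max\emptyset=-1$. Then $c(a,a')\ge\min(\rho_a,\lambda_{a'})$.

Form a path that starts at $(0,0)$. From $(a,a')$ it moves to $(a+1,a')$ if $\rho_{a+1}\ge\lambda_{a'+1}$, and to $(a,a'+1)$ otherwise. It stops when $c=-1$, which happens after at most $2r+1$ steps. By induction, every pair on the path satisfies
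$$\min(\rho_a,\lambda_{a'})\ge\max(\rho_{a+1},\lambda_{a'+1}),$$
and the minimum for the next pair equals the right-hand side.

Consider a step from $(a,a')$ in which the function $c$ drops from the value $c$ to $c'<c$. By the preceding observation,
$$c\ge c'+1>\max(\rho_{a+1},\lambda_{a'+1}).$$
Hence $R^+(c'+1,i)\le a$ and $R^-(c'+1,i)\le a'$. Apply $(**)$ if $i<t(a,a')$, and its mirror image if $i>t(a,a')$. In both cases
$$|g_c-g_{c'+1}|(\eta_i)\le2\beta .$$
If $c'\ge0$, then also $|g_{c'+1}-g_{c'}|(\eta_i)\le\kappa\le\beta$. If $c'=-1$, then $g_{c'+1}=0$. Adding these bounds along the path, we get
$$g(\eta_i)\le3\beta(2r+1)<\gamma .$$
This contradicts $i\in I$, and (3.3) is proved.

Inequality (3.3) gives $k\le Cd^3\log^2(2k/\gamma)$, and hence $k\le Cd^3\log^2(2d/\gamma)$. Now (3.1) completes the proof. ∎

*Proof of Theorem 1.* It is enough to bound the supremum over an arbitrary finite subclass, with nets chosen from $\mathcal F$. Put $N=n/(4\tau)$ and $T(g)=\frac1{4\tau}\sum_{i\le n}g(\xi_i)$. Hölder's inequality over the residue classes modulo $\tau$, followed by (A), gives
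$$Ee^{T(g)}\le(\mu e^g)^N . \tag{3.4}$$

Put $s_0=4\log(e/\sigma)$ and $s_j=2^js_0$. We may assume that $K\le Ns_0$. Otherwise the second term in (1.1), which increases with $K$, is at least a constant multiple of $n$, and there is nothing to prove. Under this assumption
$$\frac K{s_0}\le\frac{CK}{\log(e+K/(N\sigma^2))}. \tag{3.5}$$

For each $f$, let $f_j$ be an approximation with $\mu|f-f_j|\le e^{-s_j}$, taken from a net with at most $De^{Ls_j}$ elements. Let $J\ge0$ be the first index with
$$s_J\ge C_2\bigl(d\log(4N+1)+t\bigr),$$
where $C_2$ is a large universal constant.

Since $\log(4N+1)\le C(s_0+\sigma\sqrt N)$, we have $2^J\le Cd(1+y)$ with $y=\sigma\sqrt N+t/s_0$. As $1+y\le d(1+y/d)$, it follows that
$$LJ\le Cd\log(2d)+Cy . \tag{3.6}$$
Put $x_j=t+2\log D+4Ls_j\le16\cdot2^jK$. We estimate the three parts of the decomposition
$$f=f_0+\sum_{j<J}(f_{j+1}-f_j)+(f-f_J).$$

*The first part.* By (3.4), $\log Ee^{\pm\lambda T(f_0)}\le N\sigma^2(e^\lambda-1-\lambda)$ for $\lambda>0$. So Bennett's bound applies. With probability at least $1-\frac14e^{-t}$, all functions $f_0$ satisfy
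$$|T(f_0)|\le C\left(\sigma\sqrt{NK}+\frac K{\log(e+K/(N\sigma^2))}\right). \tag{3.7}$$

*The second part.* The function $g=f_{j+1}-f_j$ is centred, $|g|\le2$, and $\mu g^2\le4e^{-s_j}$. For $|\lambda|\le s_j/4$, inequality (3.4) gives
$$\log Ee^{\lambda T(g)}\le2N\lambda^2e^{-s_j/2}.$$
Therefore $|T(g)|\le C\bigl(\sqrt{Nx_j}\,e^{-s_j/4}+x_j/s_j\bigr)$ outside an event of probability $2e^{-x_j}$. There are at most $D^2e^{3Ls_j}$ such functions $g$. So, with probability at least $1-\frac14e^{-t}$, all $f$ satisfy
$$\sum_{j<J}|T(f_{j+1}-f_j)|\le C\Big(\sigma\sqrt{NK}+\frac K{s_0}+LJ\Big). \tag{3.8}$$

*The third part.* The class $\mathcal G=\{|f-f_J|/2\}$ satisfies the covering assumption of Proposition 3.2 with $2d$ in place of $d$. Let $\ell$ be the smallest multiple of $\tau$ that is at least $\ell(c_0/d)$ in case (a), or at least $\ell'(c_0/d^2)$ in case (b).

Split $\{1,\dots,n\}$ into residue classes modulo $\ell$. Each class is contained in an arithmetic progression with difference $\ell$ and $m=\lfloor4N+1\rfloor\ge2$ terms. Proposition 3.2 applies to this progression with $s=s_J$.

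The expected total size of the classes for which its conclusion fails is at most $ne^{-s_J/4}$. This total size exceeds $\tau$ with probability at most $4Ne^{-s_J/4}\le\frac14e^{-t}$. Outside this event, all $f$ satisfy
$$\sum_{i\le n}|f-f_J|(\xi_i)\le C\Gamma . \tag{3.9}$$

Multiply (3.7) and (3.8) by $4\tau$, and add (3.9). In view of (3.5) and (3.6), this gives (1.1). ∎

## 4. Comments on the method and the results

In [12] Major asked whether symmetrization can be replaced by a more direct method in other problems. The proof above uses neither symmetrization nor a coupling with independent variables. When the observations are i.i.d., the short proof of Proposition 3.2(a) gives a version of the main estimate of [13], under a stronger smallness assumption.

Lemma 3.1 indicates why polynomial covering numbers are the borderline. A function of expectation $e^{-v}$, selected from $M$ candidates with the help of distant observations, has expectation at most $M^\theta e^{-(1-\theta)v}$. A fixed $\theta$ controls this at all scales only if $\log M$ is of order at most $v$.

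Proposition 2.1 shows that this obstruction is real. It combines $R$ scales at which the dimension is too large for the given $\theta$, and each of them contributes $1/R$ to the value of the function. Two points that agree with $z$ at one level, and differ from each other below it, determine all lower levels of $z$. For this reason the large dimension cannot be detected at accuracy coarser than $1/R$, and $R$ can be chosen as large as we please.

Three ingredients have relatives elsewhere. The intersecting row and cross views resemble the examples used for lower bounds on robust sunflowers; see [2]. Hiding information from one observation while revealing it to two is the idea of secret sharing, here in a form close to the leakage resilient schemes of [5]. The pair of ranks in Proposition 3.2(b) is modelled on Seidenberg's proof [19] of the Erdős–Szekeres theorem.

We do not claim that the dependence of $\Gamma$ on $d$ is optimal. The Corollary is proved under (A) and (B). Under (A) and (B′) we have proved only the sufficiency of the $L_1$-dense property and the weaker converse in Theorem 3.

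## References

[1] T. M. Adams, A. B. Nobel: Uniform convergence of Vapnik–Chervonenkis classes under ergodic sampling. *Ann. Probab.* **38**, 1345–1367 (2010)

[2] R. Alweiss, S. Lovett, K. Wu, J. Zhang: Improved bounds for the sunflower lemma. *Ann. of Math.* **194** (2021)

[3] D. W. K. Andrews, D. Pollard: An introduction to functional central limit theorems for dependent stochastic processes. *Internat. Statist. Rev.* **62** (1994)

[4] M. A. Arcones, B. Yu: Central limit theorems for empirical and $U$-processes of stationary mixing sequences. *J. Theoret. Probab.* **7** (1994)

[5] F. Benhamouda, A. Degwekar, Y. Ishai, T. Rabin: On the local leakage resilience of linear secret sharing schemes. *CRYPTO* (2018)

[6] A. Bonami: Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier* **20** (1970)

[7] Z. Chen, Y. Liang, X. Wang: Uniform convergence and optimal agnostic learning under Dobrushin dependence. arXiv:2612.24970 (2026)

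[8] T. Chiyonobu, S. Kusuoka: The large deviation principle for hypermixing processes. *Probab. Theory Related Fields* **78** (1988)

[9] Y. Dagan, C. Daskalakis, N. Dikkala, S. Jayanti: Learning from weakly dependent data under Dobrushin's condition. arXiv:1906.09247 (2019)

[10] S. Boucheron, G. Lugosi, P. Massart: *Concentration Inequalities.* Oxford University Press (2013). (A reference for Bennett's inequality and for the entropy inequality used in Lemma 2.3.)

[11] L. Gross: Logarithmic Sobolev inequalities. *Amer. J. Math.* **97** (1975)

[12] P. Major: On the tail behaviour of the distribution function of the maximum for the partial sums of a class of i.i.d. random variables. arXiv preprint (2014)

[13] P. Major: Sharp estimate on the supremum of a class of partial sums of small i.i.d. random variables. arXiv:1407.1224 (2014)

[14] S. Mendelson, R. Vershynin: Entropy and the combinatorial dimension. *Invent. Math.* **152** (2003)

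[15] E. Nelson: The free Markoff field. *J. Funct. Anal.* **12** (1973)

[16] D. Pollard: A central limit theorem for empirical processes. *J. Austral. Math. Soc. Ser. A* **33** (1982)

[17] É. Ricard, Q. Xu: A noncommutative martingale convexity inequality. *Ann. Probab.* **44** (2016)

[18] E. Rio: Processus empiriques absolument réguliers et entropie universelle. *Probab. Theory Related Fields* **111** (1998)

[19] A. Seidenberg: A simple proof of a theorem of Erdős and Szekeres. *J. London Math. Soc.* **34** (1959)
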